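# Spheres of influence: margin bounds without covering numbers, and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sphere-of-influence classifier, each labelled prototype votes on the points of the largest ball around it that contains no prototype of the other label. Anthony and Ratsaby bounded the error of such classifiers using covering numbers of the underlying metric space, and asked about general dissimilarities. We show that, when the training points are the prototypes, no property of the space is needed. For every dissimilarity and every distribution, with probability $1-\delta$ over a sample of size $m$, the error is at most three times the $\gamma$-margin error plus $O(1/\gamma+\ln(1/\delta)/m)$. The term $1/\gamma$ is optimal, and a related polynomial-time rule attains the corresponding optimal rate under bounded label noise. We also show that counting spheres, which involves no parameter, attains the minimax rate $m^{-2/(n+1)}$ for noiseless smooth boundaries in dimension $n$. Nearest-neighbour and kernel votes can be held to $m^{-1/n}$.

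*Keywords:* Classification, dissimilarity spaces, margin bounds, minimax rates

## 1. Introduction

Prototype methods such as Learning Vector Quantization classify a point by comparing it with stored labelled examples. In Euclidean space they satisfy margin bounds that do not depend on the dimension [10]. In more general spaces, margin bounds usually involve the size of the space, measured by a doubling dimension [12], a density dimension [13] or a covering number [3]. For Lipschitz classifiers some such dependence is unavoidable, and even single balls need not be learnable unless the margin is very large [4].

Anthony and Ratsaby [2] introduced a classifier in which every prototype votes within its *sphere of influence*. Their error bound is three times the margin error plus a term proportional to a covering number. The proof uses the triangle inequality, and they left open the case of a general dissimilarity.

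In this paper we take the whole training sample as the set of prototypes and remove the covering number altogether. Our main result, Theorem 4.1, says that with probability at least $1-\delta$, for all $\gamma>0$,

$$\mathrm{er}_P(h_{\mathbf z})\le 3\,\mathrm{er}^\gamma_{\mathbf z}(f_{\mathbf z})+\frac{170}{\gamma}+\frac{19\ln(1/\delta)}{m}.\tag{1}$$

Here $f_{\mathbf z}$ is the discriminant of [2], $h_{\mathbf z}$ is its sign, and the dissimilarity is an arbitrary measurable function. Section 5 gives a rule with a corresponding guarantee under bounded noise, again with no logarithmic factor.

These bounds are strong enough to give exact minimax rates, as we show in Section 6. The rates for smooth boundaries go back to Mammen and Tsybakov [17], who used empirical risk minimization over nonparametric classes. They have also been approached by trees decorated with hyperplanes [7] and, in set estimation, by methods with tuned radii [1, 23]. We obtain the noiseless rates from a vote that uses only distances and has no parameter. The unmodified classifier of [2] attains them up to logarithms. Section 7 determines the order of the limiting risk of the vote when the classes overlap.

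Balls that extend to the nearest oppositely labelled point also underlie class cover catch digraphs [19] and weighted condensing [14]. The compression bounds of [14] require few balls to be retained. An editing heuristic of Leyva, González and Pérez [16] compares the number of such balls containing a training point with the number of points for which it is the nearest enemy. This is the leave-one-out form of our counting classifier. We know of no earlier error analysis of that vote.

## 2. Spheres of influence in a dissimilarity space

Let $\mathcal X$ be a measurable space. A *dissimilarity* is any measurable function $d:\mathcal X\times\mathcal X\to[0,\infty)$. It need not be symmetric or satisfy the triangle inequality. Given a sample $\mathbf z=((x_1,y_1),\dots,(x_m,y_m))$ with $y_j\in\{-1,1\}$, let

$$r_j=\min\{d(x_j,x_i):y_i\ne y_j\},$$

with $r_j=\infty$ if there is no such $i$. The sphere of influence of $x_j$ is $\{x:d(x_j,x)<r_j\}$.

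Fix a non-increasing *profile* $\psi:[0,1)\to[0,1]$. Put $\phi(t,r)=\psi(t/r)$ if $t<r$, and $\phi(t,r)=0$ otherwise. Define

$$s_j(x)=\phi(d(x_j,x),r_j),\qquad f_{\mathbf z}(x)=\sum_{j=1}^m y_js_j(x),\qquad h_{\mathbf z}=\operatorname{sgn}f_{\mathbf z},$$

where $\operatorname{sgn}0=1$. The *tent classifier*, with $\psi(u)=1-u$, is that of [2]. The *counting classifier* has $\psi\equiv1$.

We say that $j$ *opposes* a labelled point $(x,y)$ if $y_j\neq y$ and $x$ lies in the sphere of $x_j$. The *opposition* $W(x,y)$ is the number of such $j$, and the *support* is $S(x,y)=\sum_{j:\,y_j=y}s_j(x)$. Since $yf_{\mathbf z}(x)\ge S(x,y)-W(x,y)$,

$$h_{\mathbf z}(x)\ne y\quad\Longrightarrow\quad W(x,y)\ge S(x,y).\tag{2}$$

No training example is opposed. Hence $M_i\le y_if_{\mathbf z}(x_i)\le M_i+1$, where

$$M_i=\sum_{j\ne i:\ y_j=y_i}s_j(x_i).$$

## 3. Generalization without covering numbers

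### 3.1. The learning model

The examples are drawn independently from a probability measure $P$ on $\mathcal X\times\{-1,1\}$. The error and the margin error are

$$\mathrm{er}_P(h)=P\{h(x)\ne y\},\qquad \mathrm{er}^\gamma_{\mathbf z}(f)=\tfrac1m|\{i:y_if(x_i)<\gamma\}|.$$

We also need a population version of the margin. Let $\rho(p,y)$ be the largest $r\in[0,\infty]$ with $P\{(x,-y):d(p,x)<r\}=0$, and put

$$G(x,y)=\int_{\{y'=y\}}\phi\big(d(p,x),\rho(p,y)\big)\,dP(p,y').$$

For the counting classifier, $G(x,y)$ is the probability that a random example has label $y$ and has $x$ in its true sphere of influence. Almost surely $r_j\ge\rho(x_j,y_j)$.

We use the following Chernoff bounds for a sum $N$ of independent $[0,1]$-valued variables. If $\mathbb EN\ge\mu$, then $\Pr(N\le\mu/2)\le e^{-\mu/8}$. If $\mathbb EN\le\mu$, then $\Pr(N\ge2\mu)\le e^{-\mu/3}$. Also, with $c_0=1-1/e$, a binomial or Poisson variable $N$ satisfies

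$$\mathbb E\exp(c_0\,\mathbb EN-N)\le1.\tag{3}$$

### 3.2. A bound in expectation

The basic observation is that a random test point has expected opposition at most one, whatever the space.

**Theorem 3.1.** *Let $h^{(k)}$ be the sign of the sum of the first $k\le m$ terms of $f_{\mathbf z}$, with radii computed from the whole sample. For every $\sigma>0$,*

$$\mathbb E\,\mathrm{er}_P(h^{(k)})\le P\{G<\sigma\}+e^{-k\sigma/8}+\frac2{\sigma m}.$$

*In particular, $\mathbb E\,\mathrm{er}_P(h_{\mathbf z})\le P\{G<\sigma\}+5/(\sigma m)$.*

**Proof:** Restrict $S$ and $W$ to $j\le k$, and let $(x,y)$ be an independent test example. Condition on $(x_j,y_j)$. If $j$ opposes $(x,y)$, then among the $m$ remaining examples, the test example included, $(x,y)$ is the unique nearest one to $x_j$ with label $-y_j$. By symmetry this has probability at most $1/m$. Hence $\mathbb EW\le k/m$ and $\Pr(W\ge k\sigma/2)\le2/(\sigma m)$.

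Given $(x,y)$, the support is at least a sum of $k$ independent $[0,1]$-valued variables of mean $G(x,y)$. If $G(x,y)\ge\sigma$, it is therefore below $k\sigma/2$ with probability at most $e^{-k\sigma/8}$. Now apply (2). The last statement follows from $e^{-u/8}\le3/u$. □

### 3.3. Opposition and support with high probability

The first lemma uses a random subset of the voters, as in [20], and a moment count of the kind familiar from stable sample compression [8].

**Lemma 3.2.** *Let $50\le\gamma\le m$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$P\{W\ge\gamma/4\}\le\frac{29}\gamma+\frac{5\ln(1/\delta)}m.$$

**Proof:** Let $a=\lceil4m/\gamma\rceil$, so that $a\le5m/\gamma\le m/10$. For a set $J$ of $a$ indices, let $U_J$ be the $P$-measure of the labelled points opposed by some $j\in J$. A uniformly random $J$ misses a given set of at least $\gamma/4$ indices with probability at most $(1-\gamma/(4m))^a\le1/e$. Thus $c_0P\{W\ge\gamma/4\}$ is at most the average of $U_J$ over $J$.

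Fix $J$ and condition on its examples. Form a pool from the other $m-a$ examples and $\ell$ fresh ones. Call an $\ell$-subset $T$ of the pool *leading* if each of its members, for some $j\in J$, has label $-y_j$ and is strictly nearer to $x_j$ than every pool example of that label outside $T$. The moment $\mathbb EU_J^\ell$ is the probability that every fresh example is opposed by some $j\in J$. When this happens, the fresh examples form a leading set.

We count the leading sets. For each $j\in J$, list the pool examples of label $-y_j$ in increasing order of $d(x_j,\cdot)$, breaking ties in a fixed way. A leading set is a union of initial segments, possibly empty, one from each list. Record how many new elements each segment adds to the union of the earlier ones. These $a$ numbers sum to $\ell$, and they determine the successive unions. So there are at most $\binom{\ell+a-1}{\ell}$ leading sets. By exchangeability of the pool,

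$$\mathbb EU_J^\ell\le\binom{\ell+a-1}{\ell}\Big/\binom{m-a+\ell}{\ell}\le\Big(\frac{a+\ell}{m-a}\Big)^{\ell}.$$

By convexity, the average over $J$ satisfies the same moment bound. Take $\ell=\lceil\ln(1/\delta)\rceil$. Markov's inequality gives, with probability at least $1-\delta$,

$$P\{W\ge\gamma/4\}\le\frac{e(a+\ell)}{c_0(m-a)}\le4.8\Big(\frac6\gamma+\frac{\ln(1/\delta)}m\Big).\qquad\square$$

**Lemma 3.3.** *Let $\gamma>0$ and $N_\gamma=|\{i:M_i<\gamma\}|$. With probability at least $1-4\delta$,*

$$P\{S<\gamma/4\}\le\frac{3N_\gamma}m+\frac{11}\gamma+\frac{14\ln(1/\delta)}m.$$

**Proof:** Consider the label $+1$, whose probability $q$ we may assume positive. Let $P_+$ be the law of $x$ given $y=1$, and let $L=\{x:S(x,1)<\gamma/4\}$. Suppose there are $m_+$ positive examples, of which $N^+$ have $M_i<\gamma$.

Condition on all the labels and on the negative examples. The positive points are then independent with law $P_+$, and for positive $j$ the function $s_j$ depends on $x_j$ alone. For a set $I$ of positive indices, let

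$$L_I=\Big\{x:\sum_{j\in I}s_j(x)<\gamma/4\Big\}\supseteq L,$$

and let $N_I$ count the positive $i\notin I$ with $x_i\in L_I$. Given $(x_j)_{j\in I}$, this count is binomial. By (3),

$$\mathbb E\exp\big(c_0(m_+-|I|)P_+(L)-N_I\big)\le1.\tag{4}$$

Now include each positive index in $I$ independently with probability $1/2$. Given the sample and $i\notin I$, the sum $\sum_{j\in I}s_j(x_i)$ has mean $M_i/2$ and variance at most $M_i/4$. If $M_i\ge\gamma$, Chebyshev's inequality shows that $x_i\in L_I$ with probability at most $4/\gamma$. So the mean of $N_I$ over $I$ is at most $N^+/2+2m_+/\gamma$.

Average (4) over $I$ and apply the inequalities of Jensen and Markov. With probability at least $1-\delta$,

$$c_0m_+P_+(L)\le N^++4m_+/\gamma+2\ln(1/\delta).$$

By (3) again, $c_0mq\le m_++\ln(1/\delta)$ with probability at least $1-\delta$. Together these give

$$c_0^2\,m\,qP_+(L)\le N^++4m_+/\gamma+(2+c_0)\ln(1/\delta).$$

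Add the same inequality for the label $-1$ and use $c_0^{-2}<2.51$. □

## 4. A margin bound for every dissimilarity

We can now prove the main theorem.

**Theorem 4.1.** *Let $d$ be any dissimilarity, $\psi$ any profile and $P$ any distribution. For every $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, inequality (1) holds simultaneously for all $\gamma>0$.*

**Proof:** For each positive integer $k\le m/50$, apply Lemmas 3.2 and 3.3 with $\gamma_k=m/k$ and $\delta_k=2^{-k}\delta/5$. The failure probabilities sum to at most $\delta$, and $\ln(1/\delta_k)\le\ln(1/\delta)+k\ln10$. By (2), outside the failure events,

$$\mathrm{er}_P(h_{\mathbf z})\le\frac{3N_{\gamma_k}+84k+19\ln(1/\delta)}m\qquad\text{for all such }k.$$

Inequality (1) is trivial if $\gamma<170$. It is also trivial if $\gamma>m$, when the margin error is one. Otherwise take $k=\lceil m/(\gamma-1)\rceil$, so that $50\le(\gamma-1)/2\le\gamma_k\le\gamma-1$. Then $M_i<\gamma_k$ implies $y_if_{\mathbf z}(x_i)<\gamma$, and $84k/m\le168/(\gamma-1)\le170/\gamma$. □

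Because the confidence term is additive, the sample may first be edited by any algorithm.

**Corollary 4.2.** *With probability at least $1-\delta$, for every $\mathbf z'$ obtained by deleting $t\le m/2$ examples from $\mathbf z$, and every $\gamma>0$,*

$$\mathrm{er}_P(h_{\mathbf z'})\le3\,\mathrm{er}^\gamma_{\mathbf z'}(f_{\mathbf z'})+\frac{170}\gamma+\frac{38\big(t\ln(2m)+\ln(2/\delta)\big)}m.$$

**Proof:** Apply Theorem 4.1 to each of the at most $m^t$ choices of deleted indices, with confidence parameter $(2m)^{-t}\delta/2$. □

The terms $1/\gamma$ in (1) and $1/(\sigma m)$ in Theorem 3.1 are optimal, even on the real line and even for other learning rules.

**Theorem 4.3.** *Let $\gamma\ge1$ and $m\ge24\gamma$, and use the counting profile. There is a family of distributions on $\mathbb R\times\{-1,1\}$, each with $G\ge4\gamma/m$ almost everywhere and $\mathbb E\,\mathrm{er}_{\mathbf z}^\gamma(f_{\mathbf z})\le e^{-\gamma/4}$, such that every learning rule has expected error at least $1/(384\gamma)$ on one of them.*

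**Proof:** Let $N=\lfloor m/(24\gamma)\rfloor$, and let $x$ be uniform on $\bigcup_{j=1}^N[3j,3j+1]$. On the $j$th interval, the label changes from $-1$ to $1$ at either $3j+\frac12$ or $3j+\frac12+N/m$.

Each segment of constant label has length at least $1/3$. Its interior lies in the true sphere of every point in the half of the segment farther from the threshold. Thus $G\ge1/(6N)\ge4\gamma/m$. So $M_i$ dominates a binomial variable of mean at least $2\gamma$, and $\Pr(M_i<\gamma)\le e^{-\gamma/4}$.

Choose the thresholds by independent fair coins. Each of the $N$ disputed segments has probability $1/m$, and contains no sample point with probability at least $1/4$. Its label is then independent of the sample. The average error of any rule is therefore at least $N/(8m)\ge1/(384\gamma)$. □

The same example applies to the tent classifier with dissimilarity $|x-x'|^p$ and $p$ large, since its discriminant then approaches the counting one.

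We compare (1) with the bound of [2]. With $m$ prototypes, that bound involves the covering number of $\mathcal X$ at a scale below $\gamma/(8m)$. On an $n$-dimensional cube its complexity term is at least of order $(m/\gamma)^{n-1}/\gamma$, and in infinite-dimensional spaces it can be infinite. The bound of [2] does allow prototypes outside the sample. No bound independent of the space can allow this, since a dissimilarity space may contain arbitrarily many points close to exactly the positive, or exactly the negative, members of each sample.

## 5. Learning under bounded noise

Label noise shrinks the spheres, and the margins then stay bounded as $m$ grows. We now show that the rate of Theorem 3.1 can still be attained.

Let $g(x)=\mathbb E[y\mid x]$, and suppose that $|g|\ge\xi>0$ almost everywhere. Let $h^*=\operatorname{sgn}g$ and $L^*=\mathrm{er}_P(h^*)$. Write $\rho^*(x)$ and $G^*(x)$ for the values of $\rho$ and $G$ at $(x,h^*(x))$, computed with the counting profile from the noiseless law of $(x,h^*(x))$.

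The following *sweep rule* takes $\xi$ and a number $\sigma\in(0,1]$ as parameters. Put

$$\theta=\xi/32,\qquad K=64/\xi^2,\qquad a=\lceil8/\sigma\rceil,\qquad B=6K/\theta,\qquad b_s=\lceil B(1+\theta/2)^s\rceil .$$

To classify a query $x_{m+1}$, place $x_1,\dots,x_{m+1}$ in a pool, give each the working label $+1$, and fix a random order for breaking ties. For $s=\lceil\theta^{-1}\ln(m+1)\rceil$ down to $0$, perform the following round with $b=b_s$.

1. Unmark all pool points. *Select* each one, other than the query, independently with probability $K/b$.
2. Perform $a$ sweeps, each as follows.
   - Choose $j\in\{1,\dots,m+1\}$ and $y\in\{-1,1\}$ uniformly at random.
   - List the unmarked pool points with working label $-y$ in increasing order of $d(x_j,\cdot)$. Cut the list into consecutive blocks of $b$ points, ignoring a remainder of fewer than $b$.
   - Examine the blocks in order, marking their points. *Accept* a block, and give its points the working label $y$, if the sum of $yy_i$ over its selected points is at least $K\xi/2$. Otherwise *reject* it.
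   - Stop when the rejections in this sweep outnumber the acceptances, or the blocks run out.
3. Remove the selected points from the pool.

The prediction $\hat h(x_{m+1})$ is the final working label of the query. Computing it takes $O(m\ln^2m/(\xi\sigma))$ operations and evaluations of $d$.

Including the query among the unlabelled points is the transductive device of [15]. Random walks were used to choose radii in [11], and overwriting a classifier on one region at a time appears in [22]. Aggregating balls as sleeping experts, as in [18], incurs a logarithm of their number. The sweeps avoid such a factor because every test uses fresh labels.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every dissimilarity and every $P$ with $|g|\ge\xi$,*

$$\mathbb E\,\mathrm{er}_P(\hat h)-L^*\le2P\{G^*<\sigma\}+\frac{C}{\xi^3\sigma m}.$$

**Proof:** We analyse the symmetric procedure in which the query also has a label and may be selected. Condition on $x_1,\dots,x_{m+1}$. Almost surely, $d(x_j,x_i)<\rho^*(x_j)$ implies $h^*(x_i)=h^*(x_j)$. Call $i$ *well covered* if that inequality holds for at least $m\sigma/2$ indices $j\ne i$. Let $U$ be the number of points that are not well covered.

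Let $\mathcal E$ be the sum of $|g(x_i)|$ over the pool points whose working label is wrong, that is, different from $h^*(x_i)$. Fix the state at the start of a round. Suppose that $T$ blocks are examined in the round and $A$ are accepted. The stopping rule gives $T\le2A+a$.

*The gain from one block.* Let $\bar g$ be the mean of $yg(x_i)$ over a block. Accepting the block decreases $\mathcal E$ by $b\bar g$. Neither the labels of its points nor their selection in this round has been used before. So, given the past, the test statistic has mean $K\bar g$ and variance at most $K$.

Let $\pi$ be the conditional probability of acceptance. By Chebyshev's inequality,

$$\bar g\ge\xi\quad\Longrightarrow\quad1-\pi\le\frac4{K\xi^2}=\frac1{16}.\tag{5}$$

If $\bar g<\xi/4$, put $w=\xi/2-\bar g>\xi/4$. Then $\pi\le1/(Kw^2)$, so $(\xi/4-\bar g)\pi\le1/(Kw)\le\xi/16$. Hence $\bar g\pi\ge\xi\pi/4-\xi/16$ in every case. Summing over the blocks, the expected decrease of $\mathcal E$ in step 2 is at least

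$$\xi b\Big(\frac{\mathbb EA}4-\frac{\mathbb ET}{16}\Big)\ge\frac{\xi b}{16}(\mathbb ET-2a).\tag{6}$$

*The number of blocks.* Let $i$ be a well covered pool point that is wrong at the start of the round. A sweep has $y=h^*(x_i)$ and $d(x_j,x_i)<\rho^*(x_j)$ with probability at least $\sigma/8$. So such a sweep occurs with probability at least $1-1/e$.

At the first such sweep, either $i$ is already marked or it is on the list. In the latter case every point before it has Bayes label $y$. By (5), the blocks before it are rejected independently with probabilities at most $1/16$. By the gambler's ruin formula, they stop the sweep with probability at most $1/15$.

Thus, with probability at least $\frac{14}{15}(1-1/e)>\frac12$, the point $i$ is marked or belongs to an ignored remainder. There are at least $\mathcal E-U$ such points $i$, so

$$b\,\mathbb ET+ab\ge(\mathcal E-U)/2.$$

Step 3 cannot increase $\mathcal E$. By (6), the value $\mathcal E'$ after the round therefore satisfies

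$$\mathbb E\,\mathcal E'-U\le(1-\theta)(\mathcal E-U)+6\theta ab.$$

*All the rounds.* We have $b_s\le2B(1+\theta/2)^s$, and initially $\mathcal E\le m+1$. So the expected final value of $\mathcal E$ is at most

$$U+1+12\theta aB\sum_{s\ge0}(1-\theta)^s(1+\theta/2)^s\le U+1+24aB.$$

Now remove the conditioning. By the Chernoff bound, $\mathbb EU\le(m+1)(P\{G^*<\sigma\}+e^{-m\sigma/8})$. Since $\sum_sK/b_s\le(\theta+2)/6$, the query is never selected with probability at least $1/2$. This event depends only on the query's own selection coins, and conditioning on it gives the sweep rule. By symmetry, the query contributes a fraction $1/(m+1)$ of the expected final value of $\mathcal E$. Hence

$$\tfrac12\big(\mathbb E\,\mathrm{er}_P(\hat h)-L^*\big)\le P\{G^*<\sigma\}+e^{-m\sigma/8}+\frac{1+24aB}{m+1}.$$

Finally, $aB=O(\xi^{-3}\sigma^{-1})$. □

By Theorem 4.3, the dependence on $\sigma$ and $m$ is optimal.

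## 6. Rates of convergence

### 6.1. The error at a point

Let $d$ be the Euclidean distance on $\mathbb R^n$, $n\ge2$, and suppose that $x$ has density at most $\Lambda$. Fix $\lambda>0$. An open ball $D=B(o,r)$ is *solid for $y$* if the density is at least $\lambda$ on $D$ and $P(D\times\{-y\})=0$. Nothing is assumed about the labels outside $D$.

A point $x\in D$ has *depth* $t=r-|x-o|$. Put

$$v=t^{(n+1)/2}r^{(n-1)/2}.$$

Up to constants, $v$ is the volume of the smallest cap of $D$ containing $x$, the quantity that governs random polytopes [6]. In this subsection $c$ and $C$ denote positive constants depending only on $n$, $\lambda$ and $\Lambda$.

**Theorem 6.1.** *Let $x$ have depth $t$ in a ball of radius $r$ that is solid for $y$.*

*(a) For the counting classifier, $\Pr(h_{\mathbf z}(x)\ne y)\le Ce^{-cmv}$.*

*(b) For the tent classifier, $\Pr(h_{\mathbf z}(x)\ne y)\le1/m$ whenever $m\ge3$ and $mv\ge C\ln^2m$.*

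**Proof:** Take $x=0$ and $o=(r-t)e_n$. Let $\ell=\sqrt{rt}$, so that $t\le\ell\le r$ and $v=t\ell^{n-1}$. Then

$$D=\{z:|z|^2<2(r-t)z_n+t(2r-t)\},\qquad t(2r-t)\ge\ell^2.$$

Write $r(p)$ for the radius of a sample point $p$. Almost surely, every sample point $p\in D$ has label $y$ and $r(p)\ge r-|p-o|$. Also, if $q$ opposes $(0,y)$ and $z\in D$ is a sample point, then $|q|<r(q)\le|q-z|$. Hence

$$0<r(q)^2-|q|^2\le|z|^2-2\langle q,z\rangle.\tag{7}$$

(a) Every sample point in the ellipsoid

$$E=\{p:|p-x|+|p-o|<r\}\tag{8}$$

votes for $y$ at $x$. One semi-axis of $E$ is $r/2$ and the others are at least $\ell/2$. So $\operatorname{vol}E\ge cr\ell^{n-1}\ge cv$.

Let $0<\varepsilon\le1/(3n^2)$. Consider the $2^n$ boxes, one for each choice of coordinate signs, given by

$$\varepsilon\ell/2\le|z_i|\le\varepsilon\ell\quad(i<n),\qquad\varepsilon t/2\le|z_n|\le\varepsilon t.$$

They lie in $D$ because $n\varepsilon^2+2\varepsilon<1$, and each has volume $(\varepsilon/2)^nv$. Suppose that each contains a sample point. Apply (7) with $z$ in the box whose signs agree with those of $q$. This shows that every opposing $q$ lies in

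$$Q=\Big\{q:\sum_{i<n}\frac{|q_i|}{\ell}+\frac{|q_n|}{r}<n\varepsilon\Big\},\qquad\operatorname{vol}Q=\frac{(2n\varepsilon)^n}{n!}\,r\ell^{n-1}.$$

Choose the constant $\varepsilon$ so that $\Lambda\operatorname{vol}Q\le\frac14\lambda\operatorname{vol}E$. Except with probability $Ce^{-cmv}$, all the boxes are occupied and, by the Chernoff bounds, $E$ contains more sample points than $Q$. Then $h_{\mathbf z}(x)=y$.

(b) The ellipsoid $\{p:|p|+|p-o|<r-t/2\}$ has one semi-axis at least $r/4$ and the others at least $\ell/4$. Each sample point $p$ in it has $r(p)>|p|+t/2$, and so contributes at least $t/(2r)$. The support is therefore at least $cmv$, except with probability $e^{-cmv}$.

We bound the opposing contributions scale by scale. Let $u=A\ln m/m$ for a large constant $A$, and consider the scales $s=2^ju^{1/n}<r/n$, $j\ge0$. Since $v\le r^n\le C$, the hypothesis ensures that there is at least one scale and that there are $O(\ln m)$ in all. The largest is at least $r/(2n)$. By (a), except with probability $Ce^{-cmv}$, every opposing $q$ lies in $Q$ and so has $|q|<r/(3n)$.

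For a scale $s$, define $\tau\le s$ by $\tau^{(n+1)/2}s^{(n-1)/2}=u$, and let $w=\sqrt{s\tau}$. The $2^{n-1}$ boxes

$$w/2\le|z_i|\le w\quad(i<n),\qquad\tau/2\le z_n\le\tau$$

have volume $2^{-n}u$. They lie in $D$, since $|z|^2\le ns\tau<r\tau\le(r-t)\tau+tr$. If all are occupied, then by (7) every opposing $q$ with $|q|\le s$ satisfies

$$0<r(q)^2-|q|^2\le(n+2)w^2-w\sum_{i<n}|q_i|.$$

Such $q$ lie in a fixed box of volume $Csw^{n-1}=Cus/\tau$. If also $|q|\ge s/2$, the contribution of $q$ is

$$1-\frac{|q|}{r(q)}\le\frac{r(q)^2-|q|^2}{2|q|^2}\le2(n+2)\frac\tau s.$$

At the smallest scale $\tau=s$, so the last bound holds there for all $|q|\le s$.

Except with probability $Ce^{-cmu}$, the boxes at scale $s$ are occupied and the box containing the $q$ holds at most $Cmus/\tau$ sample points. That scale then contributes at most $Cmu$. The total over all scales is $O(A\ln^2m)$. Choose $A$ so that the failure probabilities of the scales sum to at most $1/(2m)$. Then take the constant in the hypothesis large enough that the support exceeds this total and the remaining failure probability is at most $1/(2m)$. □

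No learning rule improves the exponent in (a) by more than a constant factor. Take a uniform density on a set containing both balls $B(\pm(r-t)e_n,r)$, and give the balls opposite labels. Their intersection has volume at most $Cv$ and may receive either label. If it contains no sample point, the two cases cannot be distinguished.

### 6.2. Minimax rates in Euclidean space

For $1<\beta\le2$, a boundary is of class $C^\beta$ if it is locally the graph of a function whose gradient is Hölder with exponent $\beta-1$. For $\beta=1$ we mean a Lipschitz boundary.

**Corollary 6.2.** *Suppose that the labels are noiseless and that the density lies between $\lambda$ and $\Lambda$ on its support. Suppose that each class is, up to a null set, a finite union of bounded domains with $C^\beta$ boundary. When $\beta=2$, arbitrary bounded convex domains are also allowed. Let $\alpha=\beta/(n-1+\beta)$. Then the expected error is $O(m^{-\alpha})$ for the counting classifier and $O((\ln^2m/m)^\alpha)$ for the tent classifier.*

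**Proof:** Let $v(x)$ be the supremum of $v$ over the solid balls containing $x$. By Theorem 6.1, it suffices to show that $\operatorname{vol}\{v(x)<\varepsilon\}=O(\varepsilon^\alpha)$ within each domain.

Let $x$ be near the boundary of a $C^\beta$ domain. Then $x$ lies on the axis of a congruent copy of $\{(z',z_n):L|z'|^\beta<z_n<H\}$ contained in the domain, where $L$ and $H$ are constants. Its height $t$ is comparable to its distance from the boundary. For a small constant $\kappa$, take the ball of radius $r=\kappa t^{2/\beta-1}$ whose lowest point is on the axis at height $(1-\kappa)t$. Its points satisfy

$$z_n\ge\frac t2+\frac{|z'|^2}{2r}\ge\frac12t^{1-\beta/2}\Big(\frac{|z'|^2}r\Big)^{\beta/2}=\frac12\kappa^{-\beta/2}|z'|^\beta.$$

So the ball is solid, and $x$ has depth $\kappa t$ in it. Thus $v(x)\ge ct^{1/\alpha}$. The boundary layer of width $t$ has volume $O(t)$, which proves the claim in this case.

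For a convex domain we use [21, Lemma 4]: if a convex body contains a unit ball and $r\le1$, then a fraction at least $(1-r)^{n-1}$ of its surface area lies on balls of radius $r$ contained in the body. Apply this, after scaling, to the inner parallel body at a small distance $t$. Outside a set of area $O(r)$, its boundary points have depth $t$ in a solid ball of radius $r+t$. By the coarea formula, for small $\varepsilon$,

$$\operatorname{vol}\{v(x)<\varepsilon\}\le C\int_0^\infty\min\big\{1,(\varepsilon t^{-(n+1)/2})^{2/(n-1)}\big\}\,dt=O(\varepsilon^{2/(n+1)}).\qquad\square$$

The rate $m^{-\alpha}$ is minimax for $C^\beta$ boundaries, by the standard argument (compare [17]). Attach to a flat piece of boundary about $w^{-(n-1)}$ disjoint bumps of width $w$ and height of order $w^\beta$, each of probability $1/m$. Include each bump according to a fair coin. As in Theorem 4.3, every rule has average error at least of order $w^{-(n-1)}/m\asymp m^{-\alpha}$.

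### 6.3. Manifolds and non-metric dissimilarities

Let $\mathcal X$ be a compact smooth manifold without boundary, of dimension $n\ge2$. Suppose that $d$ is continuous, vanishes exactly on the diagonal and is smooth near it. Suppose also that $d(p,\cdot)$ has positive definite Hessian at $p$. Examples are squared geodesic distance and squared ambient distance under a smooth embedding of any dimension. (Squaring changes neither the counting classifier nor the sweep rule.) Asymmetric divergences are also allowed.

**Theorem 6.3.** *Suppose that the density of $x$ lies between positive constants, and that $h^*$ is locally constant off a closed $C^2$ hypersurface. If the labels are noiseless, the counting classifier has expected error $O(m^{-2/(n+1)})$. If $|g|\ge\xi>0$, the sweep rule with $\sigma=m^{-(n-1)/(n+1)}$ has expected excess error $O(m^{-2/(n+1)})$.*

**Proof:** We show that $G^*(x)\ge ct^{(n-1)/2}$ when $x$ is at distance $t$ from the hypersurface, in a fixed Riemannian metric. Then $P\{G^*<\sigma\}=O(\sigma^{2/(n-1)})$, and Theorems 3.1 and 5.1 give the result. We work in a chart around $x$. By compactness, all constants can be chosen independently of $x$.

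For $p$ close enough to $x$, the set $Z_p=\{z:d(p,z)\le d(p,x)\}$ lies in a coordinate ball about $x$ on which the Hessian of $d(p,\cdot)$ is at least $\omega I$, for a constant $\omega>0$. Write $\nabla_2$ for the gradient in the second argument. Every $z\in Z_p$ satisfies

$$\langle\nabla_2d(p,x),z-x\rangle+\tfrac\omega2|z-x|^2\le0.$$

That is, $Z_p$ lies in the closed Euclidean ball with centre $F(p)=x-\nabla_2d(p,x)/\omega$ and radius $|F(p)-x|$.

We have $F(x)=x$. Differentiating the identity $\nabla_2d(p,p)=0$ shows that the derivative of $F$ at $x$ is $\nabla_2^2d(x,x)/\omega$, which is invertible. So, for a small constant $r$, the map $F$ takes a neighbourhood of $x$ diffeomorphically onto $B(x,r)$, with bounded Jacobian.

The hypersurface is $C^2$. So, for $r$ small enough, $x$ has depth at least $ct$ in a ball $B(o,r)$ disjoint from it. If $F(p)$ lies in the ellipsoid (8), then $p\in Z_p\subset B(o,r)$. Hence $h^*(p)=h^*(x)$, and $\rho^*(p)>d(p,x)$ because the complement of $B(o,r)$ is compact. The set of such $p$ has probability at least $c\operatorname{vol}E\ge c't^{(n-1)/2}$. □

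In the noiseless case, Theorem 3.1 shows that the first $O(m^{(n-1)/(n+1)}\ln m)$ spheres already attain this rate.

### 6.4. Comparison with nearest neighbours

Call a rule a *radial vote* if its probability $\pi$ of predicting $+1$ at $x$ has three properties:

– it depends only on $x$, the distances $|x-x_i|$ and the labels;

– it is non-decreasing in each label;

– it becomes $1-\pi$ when all labels are reversed.

With fair tie-breaking, this includes $k$-nearest neighbours for every $k$, non-negatively weighted neighbour and radial kernel rules, and the adaptive rule of [5].

**Theorem 6.4.** *For each $n\ge2$ there is a distribution, satisfying the hypotheses of Corollary 6.2 with $\beta=2$, on which every radial vote has expected error at least $c_nm^{-1/n}$.*

**Proof:** Label the unit ball $-1$ and the rest of $B(0,3)$ with $+1$. Let the density be constant on each class and twice as large on the positive one. Let $|x|=1-t$.

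The unit ball lies in a half-space whose boundary is at distance $t$ from $x$. So, for $C_nt\le s<2$, at most two thirds of the sphere $\{z:|z-x|=s\}$ is negative, and the rest is positive. For $s\ge2$, none of it is negative.

If $t\le c_nm^{-1/n}$, then with probability at least $1/2$ no sample point is within $C_nt$ of $x$. Given the distances, the labels are then independent, and each is positive with probability at least $1/2$. Fair labels would give $\mathbb E\pi=1/2$, so monotonicity gives $\mathbb E\pi\ge1/2$. Thus $x$ is misclassified with probability at least $1/4$, throughout a layer of probability of order $m^{-1/n}$. □

## 7. The limiting risk for overlapping classes

We return to the counting classifier in $\mathbb R^n$, now with arbitrary noise. Let $\eta(x)$ be the smaller of the two conditional class probabilities. The limiting excess error of the nearest-neighbour rule is $\mathbb E[(1-2\eta)\eta]$ [9]. That of the $(2n+1)$-nearest-neighbour rule is of order $\mathbb E[(1-2\eta)\eta^{n+1}]$. The counting classifier behaves like the latter, although it fits every training label.

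**Theorem 7.1.** *There are constants $c_n,C_n>0$ such that, whenever $x$ has a density on $\mathbb R^n$, every limit point of $\mathbb E\,\mathrm{er}_P(h_{\mathbf z})-L^*$ as $m\to\infty$ lies between $c_n$ and $C_n$ times $\mathbb E[(1-2\eta)\eta^{n+1}]$.*

**Proof:** The excess error is $\mathbb E[(1-2\eta)\pi_m]$, where $\pi_m(x)$ is the probability of predicting the minority label at $x$. By Fatou's lemma, it suffices to bound the limit points of $\pi_m(x)$ at Lebesgue points of both class densities where the total density is positive.

Move $x$ to the origin and rescale. On each bounded set, the majority and minority samples converge in total variation to independent Poisson processes $\Phi$ and $\Psi$. Their intensities are $1$ and $\theta=\eta/(1-\eta)\in[\eta,2\eta]$. Write $V(\Phi)=\{q:|q|<|q-z|\text{ for all }z\in\Phi\}$. The majority and minority votes are

$$T_+=|\Phi\cap V(\Psi)|,\qquad T_-=|\Psi\cap V(\Phi)|.$$

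If each of the $2^n$ cubes $\{s/2\le\pm z_i\le s\}$ meets $\Phi$, then $V(\Phi)\subset B(0,ns)$. So $V(\Phi)$ is almost surely bounded, and its volume has finite moments. Whether a point $q$ votes depends only on the points within $2|q|$ of the origin. Hence the event $T_-\le n<T_+$, when it occurs, is almost surely determined by the points in some bounded ball. It follows that

$$\limsup_m\pi_m(x)\le\Pr(T_->n)+\Pr(T_+\le n).$$

Both terms vanish if $\theta=0$, so let $\theta>0$. The first is at most

$$\mathbb E\binom{T_-}{n+1}=\frac{\theta^{n+1}\,\mathbb E(\operatorname{vol}V(\Phi))^{n+1}}{(n+1)!}\le C_n\theta^{n+1}.$$

For the second, list $\Psi$ as $z_1,z_2,\dots$ in increasing norm. Let $e_1,\dots,e_n$ be the Gram–Schmidt basis of $z_1,\dots,z_n$, and put $q_j=-\frac12|z_{j+1}|e_j$. Then $\langle q_j,z_i\rangle\le0$ for $i\le j$, and $2\langle q_j,z_i\rangle\le|z_i|^2$ for $i>j$. So the closure of $V(\Psi)$ contains the simplex with vertices $0,q_1,\dots,q_n$. With $u_i=\theta\operatorname{vol}B(0,|z_i|)$, this gives

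$$\operatorname{vol}V(\Psi)\ge c_nY/\theta,\qquad Y=(u_2\cdots u_{n+1})^{1/n}.$$

The vector $(u_1,\dots,u_{n+1})$ has density at most one on the cone $0<u_1<\dots<u_{n+1}$. We claim that the part of this cone with $Y\le1$ has finite volume. Integrate out $u_1$ and pass to logarithms, with $\ln u_2=-a\le0$. The integrand is at most $e^{-a}$, and each of the other $n-1$ logarithms lies in $[-a,(n-1)a]$. So the volume is at most $\int_0^\infty e^{-a}(na)^{n-1}da$. By homogeneity, $\Pr(Y\le w)\le C_nw^{n+1}$. Now (3) gives

$$\Pr(T_+\le n)\le e^n\,\mathbb Ee^{-T_+}\le e^n\,\mathbb Ee^{-c_0c_nY/\theta}\le C_n\theta^{n+1}.$$

For the lower bound, fix small disjoint neighbourhoods of the vertices of a regular simplex centred at the origin. Choose $R$ so that they lie in $B(0,R/2)$ and so that $V(\Psi)\subset B(0,R)$ whenever $\Psi$ meets them all. With probability at least $c_n\theta^{n+1}$, the process $\Psi$ meets them all and $\Phi$ misses $B(0,R)$. Then $T_+=0$ and $T_->0$, whatever happens outside $B(0,R)$. □

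## 8. Conclusions

When the training points serve as prototypes, the margins of a sphere-of-influence classifier control its error in every dissimilarity space, with an optimal complexity term $1/\gamma$. The reason is that each prototype has at most one strictly nearest enemy. In smooth problems, many distant prototypes vote on each point near the class boundary, and this yields minimax rates that radial votes cannot attain. Under bounded noise, the sweep rule retains the optimal dependence on the population margin and the sample size.

Some questions remain. The sweep rule needs the parameters $\xi$ and $\sigma$, and we do not claim that the factor $\xi^{-3}$ is optimal. We also have not determined how much of the logarithmic loss for the tent classifier is necessary.
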